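\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{urysohn}{Urysohn's lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{continued}{Example 1 (continued)}
\newtheorem{step}{Step}
\newtheorem*{axO}{Axiom $\mathcal{O}$}
\newtheorem*{axPS}{Axiom $\mathcal{PS}$}
\newtheorem*{axPPS}{Axiom $\mathcal{PS}^*$}
\newtheorem*{axCZ}{Axiom $\mathcal{CZ}$}
\newcommand{\Ord}{\ensuremath{\mathcal{O}}}
\newcommand{\Asy}{\ensuremath{\mathcal{O}_1}}
\newcommand{\NT}{\ensuremath{\mathcal{O}_2}}
\newcommand{\PS}{\ensuremath{\mathcal{PS}}}
\newcommand{\PPS}{\ensuremath{\mathcal{PS}^*}}
\newcommand{\CZ}{\ensuremath{\mathcal{CZ}}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{A direct construction of parametrically continuous utility when actions are countable}
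\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider preferences over countably many actions, indexed by a parameter in a normal space.
O'Callaghan showed that they have a utility representation that is continuous in the parameter exactly when they are strict weak orders and each strict preference holds on an open set that is a countable union of closed sets.
His proof passes to a metric quotient and applies Michael's insertion theorem once for each action.
We give a short proof that uses neither.
A unit of weight is split recursively among the ways of dividing the actions into low and high, and the utility of an action is the weight of the divisions that rate it high.
The only result we quote is Urysohn's lemma.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A subset of a topological space is a \emph{cozero set} if some continuous, nonnegative function is positive on that subset and nowhere else.
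If the utilities of actions $a$ and $b$ are continuous in a parameter, then the parameters at which $b$ is strictly preferred to $a$ form a cozero set: take the positive part of the difference in utilities.

This article proves the converse, for countably many weakly ordered actions, by writing down the utility function.
In a normal space, the cozero sets are just the open sets that are countable unions of closed sets.
The main theorem of O'Callaghan \cite[Theorem 2]{OC} therefore follows at full strength.
It appears below as Theorem~\ref{thm_normal}.

\subsection{Motivation}

When there is no parameter, a countable ordering has a one-line representation.
The obvious attempt to make it continuous in a parameter fails.

\begin{example}
Let the actions be $1,2,3$ and write $c\prec_\theta a$ when $a$ is strictly preferred to $c$ at the parameter $\theta$.
The textbook utility $\sum_{c:\,c\prec_\theta a}2^{-c}$ of $a$ jumps when the set of worse actions changes.
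One might instead take continuous functions $f_{ca}\geq 0$ that are positive exactly where $c\prec_\theta a$, and try $\sum_c 2^{-c}f_{ca}(\theta)$.
But suppose that, at every parameter, $2$ and $3$ are indifferent and both are better than $1$.
With $f_{12}\equiv 1$ and $f_{13}\equiv 1/2$, the two indifferent actions receive $1/2$ and $1/4$.
\end{example}

The difficulty is thus to reconcile functions that were chosen one pair of actions at a time.
The proof in \cite{OC} does so in two stages.
The first treats perfectly normal parameter spaces.
It confines the utility of each new action between two envelopes, proves that these are semicontinuous, and then invokes the strict insertion theorem of Michael \cite[Theorem $3.1'''$]{Michael}, in the form given by Good and Stares \cite{GoodStares}.
The second stage reduces normal spaces to the first, by building a pseudometric from preferences and passing to the metric quotient.

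We know of no other published proof.
One could replace the first stage by the theorem of Levin \cite{Levin} on jointly continuous utility for metrizable parameter spaces, which followed work of Hildenbrand \cite{Hildenbrand} and Mas-Colell \cite{MasColell}.
That only moves the difficulty into Levin's theorem.

\subsection{Overview}

We assign numbers first to \emph{divisions} of the actions into a low set and a high set, and only then to the actions themselves.
Actions are introduced one at a time.
Each existing division can place the newcomer low or high, and its weight is shared between these two options by an explicit ratio.
Negative transitivity guarantees that the denominator of this ratio vanishes only where there is no weight to share.
This gives continuity at once.
Utility is then a finite sum of weights, and indifference never has to be treated as a separate case.
The argument has no envelopes, semicontinuous functions, selection or insertion theorem, pseudometric or quotient.

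Several ingredients are borrowed.
The model, the use of Urysohn's lemma to obtain a function for each pair of actions, and the induction along an enumeration all appear in \cite{OC}.
Utility is defined as the measure of a set by Neuefeind \cite{Neuefeind}.
That monotone functions on a finite ordered set, with values in $[0,1]$, are mixtures of indicators of upper sets is familiar from the order polytope (Stanley \cite{Stanley}).
Splitting mass along a binary tree, and normalising two functions by their sum to get a partition of unity, are standard devices.
Our contribution is the recursion that combines them.

Section~\ref{sec_model} states the axioms and Section~\ref{sec_main} contains the construction.
Section~\ref{sec_joint} records the consequences for discrete action spaces.
A remark on incomplete preferences follows, and two routine proofs are placed in the appendix.

\section{Parameters, preferences and axioms}\label{sec_model}

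\subsection{The parameter space}

Parameters form a nonempty topological space $\Theta$, which need not be $\mathcal T_1$.
It is \emph{normal} if any two disjoint closed sets have disjoint open neighbourhoods.
It is \emph{perfectly normal} if, in addition, each open set is a countable union of closed sets.
We quote one result (see Kelley \cite[Chapter 4]{Kelley}).

\begin{urysohn}
If $F$ and $F'$ are disjoint closed subsets of a normal space $\Theta$, then some continuous $g:\Theta\to[0,1]$ equals $1$ on $F$ and $0$ on $F'$.
\end{urysohn}

\subsection{Ordering of actions}

Actions form a nonempty set $A$ that is countable (finite or infinite).
\emph{Preferences} consist of one binary relation $\prec_\theta$ on $A$ for each $\theta\in\Theta$, where $a\prec_\theta b$ means that $b$ is strictly better than $a$ at $\theta$.

\begin{axO}
For all $\theta\in\Theta$ and $a,b,c\in A$:
\begin{itemize}
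\item[\Asy] (asymmetry) if $a\prec_\theta b$, then not $b\prec_\theta a$;
\item[\NT] (negative transitivity) if $a\prec_\theta b$, then $a\prec_\theta c$ or $c\prec_\theta b$.
\end{itemize}
\end{axO}

Taking $b=a$ in \Asy\ shows that $\prec_\theta$ is \emph{irreflexive}: $a\prec_\theta a$ never holds.

\subsection{Stability of strict preference}

The next two axioms are called \emph{pairwise stability} and \emph{perfect pairwise stability} in \cite{OC}.
The second is introduced there, and the first is attributed to Gilboa and Schmeidler \cite{GS}.

\begin{axPS}
Each set $\{\theta:a\prec_\theta b\}$, with $a,b\in A$, is open.
\end{axPS}

\begin{axPPS}
Each set $\{\theta:a\prec_\theta b\}$, with $a,b\in A$, is open and is a countable union of closed sets.
\end{axPPS}

Our construction starts from the cozero condition of the introduction.

\begin{axCZ}
For all $a,b\in A$, there is a continuous $f_{ab}:\Theta\to[0,\infty)$ such that $f_{ab}(\theta)>0$ if and only if $a\prec_\theta b$.
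\end{axCZ}

\subsection{Relating the axioms}

The following is the standard description of cozero sets in a normal space.
It is the only place where normality is used.

\begin{remark}[proof on page \pageref{proof_cozero}]\label{rem_cozero}
If $\Theta$ is normal, then \PPS\ and \CZ\ are equivalent.
\end{remark}

\section{Parametric continuity of utility}\label{sec_main}

A function $U:A\times\Theta\to\R$ is a \emph{representation} of preferences if, for all $a$, $b$ and $\theta$,
\[
a\prec_\theta b\iff U(a,\theta)<U(b,\theta).
\]
It is \emph{parametrically continuous} if each $U(a,\cdot)$ is continuous on $\Theta$.

\subsection{Arbitrary parameter spaces}

\begin{theorem}\label{thm_cozero}
Let $A$ be countable and let $\Theta$ be any topological space.
A parametrically continuous representation exists if and only if preferences satisfy \Ord\ and \CZ.
\end{theorem}

\begin{proof}
Suppose $U$ is such a representation.
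Then \Ord\ is inherited from the order of $\R$, and \CZ\ holds with $f_{ab}=\max\{U(b,\cdot)-U(a,\cdot),0\}$.

Conversely, assume \Ord\ and \CZ.
Identify $A$ with $\{1,2,\dots\}$ or a finite initial segment of it, and put $[n]=\{1,\dots,n\}$, with $[0]=\emptyset$.
A \emph{division} of $[n]$ is an ordered pair $(L,H)$ of disjoint, possibly empty sets with union $[n]$.
Write $L\prec_\theta H$ if $l\prec_\theta h$ for all $l\in L$ and $h\in H$.
This holds vacuously when either set is empty.

\begin{step}[weights]
For $n=0$ and each $n\in A$, we give every division $(L,H)$ of $[n]$ a continuous weight $w_{L,H}:\Theta\to[0,\infty)$ such that
\begin{equation}\label{eq_support}
w_{L,H}(\theta)>0\iff L\prec_\theta H.
\end{equation}
Start with $w_{\emptyset,\emptyset}\equiv1$.
Each division of $[n]$ arises from exactly one division $(L,H)$ of $[n-1]$, by adding $n$ to one of the two sets.
Given $w=w_{L,H}$, consider the continuous functions
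\[
p=\prod_{h\in H}f_{nh},\qquad q=\prod_{l\in L}f_{ln},
\]
where an empty product equals $1$.
On the open set $G=\{p+q>0\}$ define
\[
w_{L\cup\{n\},H}=\frac{p}{p+q}\,w,\qquad
w_{L,H\cup\{n\}}=\frac{q}{p+q}\,w,
\]
and let both new weights be zero outside $G$.

The key point is that $w$ also vanishes outside $G$.
Indeed, if $p(\theta)=q(\theta)=0$, there are $h\in H$ and $l\in L$ such that neither $n\prec_\theta h$ nor $l\prec_\theta n$.
Then $l\prec_\theta h$ fails by \NT, so $w(\theta)=0$ by \eqref{eq_support}.
Hence, on all of $\Theta$,
\begin{equation}\label{eq_sum}
w_{L\cup\{n\},H}+w_{L,H\cup\{n\}}=w_{L,H}.
\end{equation}

The new weights are continuous at points of $G$ by their formulas.
They are continuous at every other point because they lie between $0$ and $w$ everywhere, and $w$ is continuous and vanishes at that point.
Finally, $w_{L\cup\{n\},H}(\theta)$ is positive exactly when $w(\theta)$ and $p(\theta)$ both are.
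This means that $L\prec_\theta H$ and $\{n\}\prec_\theta H$, that is, $L\cup\{n\}\prec_\theta H$.
The same reasoning with $q$ gives \eqref{eq_support} for $(L,H\cup\{n\})$ and completes the recursion.
\end{step}

\begin{step}[utility]
For $a\in A$, take any $n\in A$ with $n\geq a$ and define
\[
U(a,\theta)=\sum_{\substack{(L,H)\text{ a division of }[n]\\ a\in H}}w_{L,H}(\theta).
\]
By \eqref{eq_sum}, the value does not depend on $n$.
The sum is finite, so $U(a,\cdot)$ is continuous.

Fix $\theta$, $a$ and $b$, and let $n=\max\{a,b\}$.
Let $S_{ab}\geq0$ be the total weight at $\theta$ of the divisions of $[n]$ with $a\in L$ and $b\in H$.
Cancelling the divisions that place both actions in $H$ gives
\begin{equation}\label{eq_difference}
U(b,\theta)-U(a,\theta)=S_{ab}-S_{ba}.
\end{equation}
We claim that
\begin{equation}\label{eq_sign}
S_{ab}>0\iff a\prec_\theta b.
\end{equation}
The forward implication follows from \eqref{eq_support}.
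For the reverse, let $a\prec_\theta b$ and put $H=\{c\in[n]:a\prec_\theta c\}$ and $L=[n]\setminus H$.
Then $b\in H$, and $a\in L$ by irreflexivity.
If $l\in L$ and $h\in H$, then $a\prec_\theta h$ holds and $a\prec_\theta l$ does not, so $l\prec_\theta h$ by \NT.
By \eqref{eq_support} this division has positive weight, which proves \eqref{eq_sign}.

By \eqref{eq_sign} and \Asy, at most one of $S_{ab}$ and $S_{ba}$ is positive.
So the difference \eqref{eq_difference} is positive exactly when $S_{ab}>0$, that is, exactly when $a\prec_\theta b$.\qedhere
\end{step}
\end{proof}

The construction repairs the failure seen in the introduction.

\begin{continued}
The divisions of $[2]$ with positive weight are $(\{1,2\},\emptyset)$, $(\{1\},\{2\})$ and $(\emptyset,\{1,2\})$.
Their weights are $1/4$, $1/4$ and $1/2$.
Since $f_{23}=f_{32}=0$, each passes all its weight to the division that puts $3$ on the same side as $2$.
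The utilities of $1$, $2$ and $3$ are therefore $1/2$, $3/4$ and $3/4$.
\end{continued}

\subsection{Normal parameter spaces}

\begin{theorem}[{O'Callaghan \cite[Theorem 2]{OC}}]\label{thm_normal}
For countable $A$ and normal $\Theta$, a parametrically continuous representation exists if and only if preferences satisfy \Ord\ and \PPS.
\end{theorem}

\begin{proof}
By Remark~\ref{rem_cozero}, we may replace \CZ\ by \PPS\ in Theorem~\ref{thm_cozero}.
\end{proof}

The quotient argument of \cite{OC} likewise needs normality only to produce a function for each pair of actions, so it could be adapted to give Theorem~\ref{thm_cozero}.
The gain here lies in the proof, not in the extra generality.

In a perfectly normal space, \PS\ and \PPS\ coincide by definition.
The first stage of the original proof thus becomes a special case.

\begin{corollary}[{O'Callaghan \cite[Theorem 1]{OC}}]\label{cor_perfect}
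For countable $A$ and perfectly normal $\Theta$, a parametrically continuous representation exists if and only if preferences satisfy \Ord\ and \PS.
\end{corollary}

\section{Extension to joint continuity}\label{sec_joint}

When $A$ carries a topology, a representation is \emph{jointly continuous} if it is continuous on the product $A\times\Theta$.
The following statement includes Corollaries 1 and 2 of \cite{OC}.

\begin{corollary}[proof on page \pageref{proof_joint}]\label{cor_joint}
For countable, discrete $A$ and any topological space $\Theta$, a jointly continuous representation exists if and only if preferences satisfy \Ord\ and \CZ.
One may replace \CZ\ by \PPS\ if $\Theta$ is normal, and by \PS\ if $\Theta$ is perfectly normal.
\end{corollary}

\section{A final remark}

Until its last paragraph, the sufficiency proof of Theorem~\ref{thm_cozero} uses \Asy\ only through irreflexivity.
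It therefore applies to incomplete preferences, as considered by Levin \cite{Levin}, provided $A$ is countable.
Let each $\precsim_\theta$ be reflexive and transitive, and suppose that each set $\{\theta:\text{not }b\precsim_\theta a\}$ is cozero.
Run the construction with ``not $b\precsim_\theta a$'' in place of $a\prec_\theta b$.
This relation is irreflexive and satisfies \NT\ and \CZ.
If $a\precsim_\theta b$, then $S_{ba}=0$ by \eqref{eq_sign}, so $U(a,\theta)\leq U(b,\theta)$ by \eqref{eq_difference}.
The inequality is strict unless $b\precsim_\theta a$ as well.

The recursion does rely on an enumeration of $A$, and we make no claim about the questions on uncountable action sets raised in \cite{OC}.

\appendix
\section{Proofs}

\begin{proof}[Proof of Remark~\ref{rem_cozero}]\label{proof_cozero}
Fix $a,b\in A$ and let $G=\{\theta:a\prec_\theta b\}$.
Under \CZ, the set $G=\{f_{ab}>0\}$ is open and is the union of the closed sets $\{f_{ab}\geq1/k\}$ for $k=1,2,\dots$.

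Under \PPS, the set $G$ is open and equals $\bigcup_{k\geq1}F_k$ with each $F_k$ closed.
Urysohn's lemma gives continuous functions $g_k:\Theta\to[0,1]$ equal to $1$ on $F_k$ and $0$ on $\Theta\setminus G$.
The series $f_{ab}=\sum_{k\geq1}2^{-k}g_k$ converges uniformly, so $f_{ab}$ is continuous.
It is positive on each $F_k$ and zero outside $G$, as \CZ\ requires.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_joint}]\label{proof_joint}
Since $A$ is discrete, the sets $\{a\}\times\Theta$ form an open cover of $A\times\Theta$.
A function is continuous exactly when its restriction to each member of an open cover is continuous.
Joint and parametric continuity therefore coincide, and the three assertions follow from Theorem~\ref{thm_cozero}, Theorem~\ref{thm_normal} and Corollary~\ref{cor_perfect} respectively.
\end{proof}

\end{document}
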